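# Transit Equilibrium Assignment: A Linearly Convergent Averaged Jacobi Method for Fixed and Weakly Flow-Dependent Frequencies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu, Florian and Marcotte proved that the linearized Jacobi method solves the transit equilibrium assignment problem with fixed frequencies, provided that a contraction inequality holds. We show that strong monotonicity cannot replace this inequality, and then remove the inequality by adding two running averages to the method. For fixed frequencies and positive, Lipschitz, strongly monotone arc costs, the averaged method converges globally and linearly when its step and averaging weight are small enough. Its scaling matrices may vary freely between positive bounds, and unused hyperpaths may be dropped at any time. The result extends to weakly flow-dependent frequencies: under an explicit bound for one destination, and away from a null set of frequency vectors for several. Examples show that the bound has the right order in the condition number of the costs and that the null set cannot be ignored.

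**Keywords:** transit assignment, hyperpath, flow-dependent frequency, variational inequality, linearized Jacobi method, column dropping.

## 1 Introduction

We study the convergence of linearized methods for the transit equilibrium assignment problem (TEAP). Passengers choose strategies, or hyperpaths (Spiess and Florian, 1989). At a stop they board the first vehicle of an attractive line, so the frequencies determine both their waiting time and their distribution over the arcs.

Wu, Florian and Marcotte (1991) treated fixed frequencies and asymmetric arc costs. Their Theorem 3.2.1 gives linear convergence of the linearized Jacobi method (LJM) under a contraction inequality, and their sufficient condition for it requires a nearly constant Jacobi matrix. The theorem concerns iterations over the full set of hyperpaths. They leave open the case where the distribution of flow within a hyperpath depends on congestion.

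For fixed frequencies, several general results apply. Bertsekas and Gafni (1982) prove linear convergence with a fixed metric and allow safeguarded changes of it. Combettes and Vũ (2014) and Alshahrani (2026) impose summability conditions on the changes. Lawphongpanich and Hearn (1984) drop columns subject to a test on a gap function. Among methods based on shortest routes, Hough (2026) and Harks (2026) analyse Frank–Wolfe iterations with vanishing steps, while Rahimi Baghbadorani et al. (2025) use Frank–Wolfe as an inner solver.

Flow-dependent frequencies fall outside these results, because the problem need no longer be monotone. Cominetti and Correa (2001) proved that equilibria exist. Cepeda, Cominetti and Florian (2006) characterized them by a gap function and computed them heuristically by successive averages. We know of no global linear convergence theorem for this model on general networks.

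Our approach is to take one LJM step per iteration on an auxiliary quadratic problem whose data are running averages. The contribution is threefold:

1. For fixed frequencies, we prove global linear convergence for all positive, Lipschitz, strongly monotone costs. There is no contraction hypothesis, no condition linking successive scaling matrices, and no test for dropping unused hyperpaths. An iteration needs one cost evaluation and one shortest hyperpath per origin-destination pair.
2. We extend the theorem to weakly flow-dependent frequencies. With one destination the admissible dependence is explicit. With several, the frequencies must avoid a null set and the bound is not explicit.
3. We show by examples that the unmodified LJM can fail for every choice of steps, and that the theorem is false without either restriction on the frequencies.

Several ingredients are borrowed. Averaging of experienced costs is familiar from day-to-day models (Cantarella and Cascetta, 1995). Our form of it follows the normal map of Robinson (1992), and one term of our Lyapunov function is a Fenchel coupling (Mertikopoulos and Sandholm, 2016). Our smallness condition is of the kind assumed by Nesterov and Scrimali (2011) for quasi-variational inequalities. Here the sensitivity estimate behind it is proved from the transit structure.

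Section 2 states the model, and Section 3 gives the method and the convergence theorem. Section 4 proves the two structural estimates used by the theorem. Section 5 contains the examples and Section 6 the conclusions.

## 2 Notation and Formulation

### 2.1 Basic notation

The network has a finite arc set $A$. *Wait arcs* have finite positive frequencies, collected in a vector $\varphi$. All other arcs have infinite frequency.

A hyperpath is an acyclic subnetwork leading from an origin to a destination. At each of its nodes except the destination, it selects either one arc of infinite frequency or a nonempty set $A'$ of wait arcs. In the second case the passenger waits $1/\sum_{b\in A'}\varphi_b$ and takes $a\in A'$ with probability $\varphi_a/\sum_{b\in A'}\varphi_b$. Any constant factor in the waiting time is absorbed in $\varphi$.

Let $\delta_{ak}(\varphi)$ be the probability that hyperpath $k$ uses arc $a$, let $\omega_{jk}(\varphi)$ be its expected wait at node $j$, and let $W_k=\sum_j\omega_{jk}$. These are rational functions of $\varphi$, smooth on the positive orthant.

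Pair $i\in I$ has demand $g_i$ and hyperpath set $K_i$. We put $\bar g=\sum_i g_i$ and
$$\Omega=\Big\{h\ge0:\ \sum_{k\in K_i}h_k=g_i,\ i\in I\Big\}.$$
Unmarked norms are Euclidean. Let $n$ be the largest number of arcs on an elementary path. Since $\sum_a\delta_{ak}^2\le\sum_a\delta_{ak}\le n$,
$$\|\delta(\varphi)d\|\le\sqrt n\,\|d\|_1 . \tag{1}$$

Let $\mathbf M(\varphi)$ be the matrix obtained by stacking $\delta(\varphi)$, $W(\varphi)^t$ and the pair-hyperpath incidence matrix. We call $\varphi$ *regular* if every minor of $\mathbf M$ that vanishes at $\varphi$ vanishes identically. The other vectors form the zero set of a nonzero polynomial, which is a closed null set.

### 2.2 Cost and frequency functions

Let $Z\subset\mathbb R^A_+$ be compact and convex. We assume throughout:

**(A1)** The arc cost $s:Z\to\mathbb R^A$ is positive, and there are $0<\lambda\le L$ such that, on $Z$,
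$$[s(v)-s(v')]^t(v-v')\ge\lambda\|v-v'\|^2,\qquad \|s(v)-s(v')\|\le L\|v-v'\|.$$

**(A2)** The frequency function $f$ maps $Z$ into a compact set $\mathcal F$ of positive vectors, $\delta(f(z))h\in Z$ for all $z\in Z$ and $h\in\Omega$, and
$$\|\log f(v)-\log f(v')\|\le\beta\|v-v'\|.$$

Logarithms are taken componentwise. The box $Z=[0,\bar g]^A$ always contains the flows $\delta(f(z))h$. For fixed frequencies we may take $Z=\delta\Omega$, $\beta=0$ and $\mathcal F$ a single point. We write $w$ for the largest headway $1/\varphi_a$ over $\varphi\in\mathcal F$.

### 2.3 Travel behaviour

Put $S(v)=\delta(f(v))^ts(v)+W(f(v))$. A pair $(h^*,v^*)\in\Omega\times Z$ is an *equilibrium* if
$$v^*=\delta(f(v^*))h^*,\qquad S(v^*)^t(h-h^*)\ge0\quad\text{for all }h\in\Omega. \tag{2}$$
For constant $f$ this is the variational inequality of Wu, Florian and Marcotte. Existence is standard.

**Theorem 2.3.1** *An equilibrium exists.*

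*Proof.* Apply Brouwer's theorem to $(h,v)\mapsto(\mathrm{Proj}_\Omega(h-S(v)),\,\delta(f(v))h)$ on $\Omega\times Z$. $\square$

## 3 An Averaged Linearized Method

### 3.1 The method

Choose $r$ such that
$$0<r\le\lambda,\qquad q(v):=s(v)-rv\ge0\ \text{ on }Z. \tag{3}$$
Every small $r>0$ qualifies. The map $q$ is $L$-Lipschitz, because $L^2-2r\lambda+r^2\le L^2$. Let $U\subset\mathbb R_+^A$ be the convex hull of $q(Z)$. Fix $0<m\le M$ and a weight $\tau\in(0,1]$.

**Algorithm ALJM**

**Step 1 (start).** Take $(h^0,u^0,z^0)\in\Omega\times U\times Z$ and $l=0$.

**Step 2 (costs).** Let $\varphi^l=f(z^l)$, $\delta_l=\delta(\varphi^l)$ and $c^l=u^l+r\delta_lh^l$. The hyperpath costs are $S^l=\delta_l^tc^l+W(\varphi^l)$.

**Step 3 (working set).** Find a shortest hyperpath for each pair under $(c^l,\varphi^l)$. Choose any working set containing these hyperpaths and the support of $h^l$. Let $N_l$ be its size.

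**Step 4 (quadratic program).** Choose any symmetric $B^l$ with eigenvalues in $[m,M]$, and a step satisfying
$$\underline\alpha\le\alpha_l\le m/(rnN_l), \tag{4}$$
where $\underline\alpha>0$ is independent of $l$. Let $h^{l+1}$ minimize
$$(S^l)^t(h-h^l)+\frac1{2\alpha_l}(h-h^l)^tB^l(h-h^l)$$
over the $h\in\Omega$ supported on the working set.

**Step 5 (averaging).** With $v^l=\delta_lh^{l+1}$, set
$$u^{l+1}=(1-\tau)u^l+\tau q(v^l),\qquad z^{l+1}=(1-\tau)z^l+\tau v^l.$$
Increase $l$ and go to Step 2.

The state remains in $\Omega\times U\times Z$. In particular $c^l\ge0$, so the usual shortest hyperpath algorithm applies. The upper bound in (4) is always an admissible step, since there are finitely many hyperpaths.

For diagonal $B^l$, Step 4 separates by pair. The Jacobi matrix is admissible whenever $\nabla s$ is continuous and positive definite on $Z$. With fixed frequencies, $\tau=1$ and $u^0=q(\delta h^0)$, we have $c^l=s(\delta h^l)$ and recover the LJM.

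### 3.2 Theoretical analysis

For $u\in U$ and $\varphi\in\mathcal F$ define
$$\Phi_{u,\varphi}(h)=\tfrac r2\|\delta(\varphi)h\|^2+u^t\delta(\varphi)h+W(\varphi)^th,\qquad E_{u,\varphi}=\Phi_{u,\varphi}-\min_\Omega\Phi_{u,\varphi}.$$
We write $\Phi_l,E_l$ at $(u^l,\varphi^l)$, so that $S^l=\nabla\Phi_l(h^l)$.

If $\hat h$ is a minimizer, $y=\delta\hat h$, $h\in\Omega$ and $v=\delta h$, then
$$E_{u,\varphi}(h)=(u+ry)^t(v-y)+W^t(h-\hat h)+\tfrac r2\|v-y\|^2\ \ge\ \tfrac r2\|v-y\|^2 . \tag{5}$$
Thus all minimizers have the same arc flow, which we denote by $Y(u,\varphi)$.

The analysis uses two estimates, for all $h\in\Omega$, $u\in U$ and $\varphi,\varphi'\in\mathcal F$:
$$\min\{\|h-\bar h\|_1:\ \bar h\text{ minimizes }\Phi_{u,\varphi}\text{ on }\Omega\}\le\eta\sqrt{E_{u,\varphi}(h)}, \tag{6}$$
$$\|Y(u,\varphi)-Y(u,\varphi')\|\le\Gamma\|\log\varphi-\log\varphi'\|. \tag{7}$$
Section 4 proves them, with positive constants $\eta$ and $\Gamma$, in each case of the theorem.

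The first proposition adapts a rerouting argument of Garber and Hazan (2016).

**Proposition 3.2.1** *Assume (6), and let $\sigma=\frac12\min\{1,\underline\alpha/(M\eta^2)\}$. At every iteration,*
$$E_l(h^{l+1})\le(1-\sigma)E_l(h^l),\qquad \|h^{l+1}-h^l\|^2\le\tfrac2rE_l(h^l).$$

*Proof.* Put $e=E_l(h^l)$ and $Q(d)=(S^l)^td+d^tB^ld/(2\alpha_l)$. By (1) and (4),
$$\Phi_l(h^l+d)-\Phi_l(h^l)\le Q(d)$$
for every $d$ supported on the working set.

Take $\bar h$ from (6). Define $d$ by removing $(h_k^l-\bar h_k)_+$ from each hyperpath $k$ and placing it on the shortest hyperpath of the same pair. Then $h^l+td$ is feasible in Step 4 for $0\le t\le1$, and
$$(S^l)^td\le(S^l)^t(\bar h-h^l)\le-e,\qquad \|d\|\le\|h^l-\bar h\|_1\le\eta\sqrt e.$$
Hence $Q(td)\le-te+t^2M\eta^2e/(2\underline\alpha)$. At $t=2\sigma$ this is at most $-\sigma e$, which proves the first claim.

For $d^*=h^{l+1}-h^l$, optimality in Step 4 gives $(S^l)^td^*\le-(d^*)^tB^ld^*/\alpha_l$. Therefore $-e\le Q(d^*)\le-m\|d^*\|^2/(2\alpha_l)\le-\frac r2\|d^*\|^2$. $\square$

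By smoothness and compactness there is $C_0$ such that, on $\Omega\times U$ and for $\varphi,\varphi'\in\mathcal F$,
$$\|\nabla\Phi_{u,\varphi}(h)-\nabla\Phi_{u,\varphi'}(h)\|_\infty\le C_0\|\log\varphi-\log\varphi'\|.$$

**Proposition 3.2.2** *Assume (6). If $h\in\Omega$, $u,u+\xi\in U$ and $\varphi,\varphi'\in\mathcal F$, then*
$$E_{u+\xi,\varphi}(h)\le E_{u,\varphi}(h)+\xi^t[\delta(\varphi)h-Y(u,\varphi)]+\frac{\|\xi\|^2}{2r}, \tag{8}$$
$$\sqrt{E_{u+\xi,\varphi'}(h)}\le\sqrt{E_{u,\varphi}(h)}+\frac{\|\xi\|}{\sqrt{2r}}+\eta C_0\|\log\varphi-\log\varphi'\|. \tag{9}$$

*Proof.* By (5), with $y=Y(u,\varphi)$,
$$\min_\Omega\Phi_{u+\xi,\varphi}-\min_\Omega\Phi_{u,\varphi}\ge\min_v\{\tfrac r2\|v-y\|^2+\xi^tv\}=\xi^ty-\frac{\|\xi\|^2}{2r}.$$
This gives (8). Together with (5), it gives (9) when $\varphi'=\varphi$.

Now let $\xi=0$ and $\Delta=\|\log\varphi-\log\varphi'\|$. Write $e=E_{u,\varphi}(h)$ and $e'=E_{u,\varphi'}(h)$, and take $\bar h$ from (6) for $\varphi'$. Then
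$$e'\le\Phi_{u,\varphi}(h)-\Phi_{u,\varphi}(\bar h)+C_0\Delta\|h-\bar h\|_1\le e+\eta C_0\Delta\sqrt{e'}.$$
Thus $\sqrt{e'}\le\sqrt e+\eta C_0\Delta$. Applying the two cases in succession proves (9). $\square$

**Theorem 3.2.1 (Convergence Theorem)** *Assume (A1), (A2), (3) and one of the following:*

*(i) The frequencies are fixed.*

*(ii) There is a single destination, reachable from every node, and*
$$\beta\le\frac{\lambda}{6L\,(w/r+5n\bar g)}. \tag{10}$$

*(iii) All vectors in $\mathcal F$ are regular and $\beta\le\beta_0$. Here $\beta_0>0$ depends on the network, the demand, $Z$, $s$, $r$ and $\mathcal F$, but not on $f$.*

*Then the equilibrium arc flow $v^*$ is unique. Moreover, there is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, every run of Algorithm ALJM converges to an equilibrium $(\bar h,v^*)$, with*
$$\|h^l-\bar h\|+\|z^l-v^*\|\le C\,\theta^l,\qquad\theta=\sqrt{1-\tau/4}. \tag{11}$$
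*Given $m$, $M$ and $\underline\alpha$, the constants $\tau_0$ and $C=C(\tau)$ do not depend on the starting point, the matrices $B^l$ or the working sets.*

*Proof.* By Propositions 4.1.1, 4.2.2 and 4.2.3, estimates (6) and (7) hold in all three cases, with $\Gamma=w/r+5n\bar g$ in case (ii). In case (iii), set $\beta_0=\lambda/(6L\Gamma)$. Define
$$\kappa=\frac{3L}\lambda,\qquad C_1=\frac Lr+\sqrt{\frac2r}\,\eta C_0\beta,\qquad\tau_0=\frac{\sigma}{16\kappa C_1}.$$
In every case $\kappa\Gamma\beta\le\frac12$.

Fix an equilibrium $(h^*,v^*)$ and put $\varphi^*=f(v^*)$, $u^*=q(v^*)$. We follow four quantities:
$$x_l=\|v^l-v^*\|,\qquad b_l=\max\{\|z^l-v^*\|,\ \|u^l-u^*\|/L\},$$
$$e_l=\sqrt{\tfrac2rE_l(h^{l+1})},\qquad V_l=\tfrac6\lambda E_{u^l,\varphi^*}(h^*).$$

*The averages.* Step 5 gives $b_{l+1}\le(1-\tau)b_l+\tau x_l$, hence
$$b_{l+1}^2\le(1-\tau)b_l^2+\tau x_l^2. \tag{12}$$
It also gives
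$$\|u^{l+1}-u^l\|\le\tau L(x_l+b_l),\qquad\|z^{l+1}-z^l\|\le\tau(x_l+b_l). \tag{13}$$

*The error in the auxiliary problem.* By (9) and (13),
$$\sqrt{\tfrac2rE_{l+1}(h^{l+1})}\le e_l+\tau C_1(x_l+b_l). \tag{14}$$
Apply Proposition 3.2.1 and the inequality $(1-\sigma)(a+b)^2\le(1-\frac\sigma2)a^2+\frac2\sigma b^2$. This yields
$$e_{l+1}^2\le\Big(1-\frac\sigma2\Big)e_l^2+\frac{4\tau^2C_1^2}{\sigma}(x_l^2+b_l^2). \tag{15}$$

*The term $V_l$.* Let $\hat h$ minimize $\Phi_{u^l,\varphi^*}$, and write $W=W(\varphi^*)$. Put $y=Y(u^l,\varphi^*)\in Z$, $\rho=\|y-v^*\|$ and $d=\|v^l-y\|$. By (5) and (7), $d\le e_l+\Gamma\beta b_l$, so
$$\kappa^2d^2\le(\kappa e_l+b_l/2)^2\le3\kappa^2e_l^2+\tfrac38b_l^2. \tag{16}$$
Strong monotonicity and (2) give
$$s(y)^t(v^*-y)+W^t(h^*-\hat h)\le-\lambda\rho^2,$$
while (5) gives
$$(u^l+ry)^t(v^*-y)+W^t(h^*-\hat h)=\tfrac\lambda6V_l-\tfrac r2\rho^2.$$
Subtract, and use $r\le\lambda$ and $\|q(v^l)-q(y)\|\le Ld$. We obtain
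$$[q(v^l)-u^l]^t(v^*-y)\le-\tfrac\lambda6V_l-\tfrac\lambda2\rho^2+Ld\rho\le-\tfrac\lambda6\,(V_l+x_l^2-\kappa^2d^2).$$
The last step uses
$$Ld\rho\le\tfrac\lambda4\rho^2+\tfrac{L^2}\lambda d^2,\qquad x_l^2\le\tfrac32\rho^2+3d^2,\qquad 3+6L^2/\lambda^2\le\kappa^2.$$
Now (8), (13) and (16) yield
$$V_{l+1}\le(1-\tau)V_l-\tau x_l^2+3\tau\kappa^2e_l^2+\tfrac38\tau b_l^2+2\kappa C_1\tau^2(x_l^2+b_l^2). \tag{17}$$

*Combination.* Let
$$\Psi_l=V_l+\tfrac34b_l^2+\frac{8\kappa^2\tau}{\sigma}e_l^2.$$
Since $\tau\le\tau_0$ and $\sigma\le\frac12$, we have $2\kappa C_1\tau\le\frac1{16}$ and $32\kappa^2C_1^2\tau^2/\sigma^2\le\frac18$. Adding (17), (12) and (15) with the weights in $\Psi_l$ gives
$$\Psi_{l+1}\le\Psi_l-\tau\Big(V_l+\tfrac3{16}b_l^2+\kappa^2e_l^2+\tfrac1{16}x_l^2\Big)\le\Big(1-\frac\tau4\Big)\Psi_l-\frac\tau{16}x_l^2,$$
where the last step uses $\tau\le\sigma/2$.

By compactness, $\Psi_0$ is bounded independently of $\tau$ and of the starting point. Using also (14) and Proposition 3.2.1, we find $C'$, independent of both, such that
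$$x_l+b_l+e_l+\|h^{l+1}-h^l\|\le C'\tau^{-1/2}\theta^l. \tag{18}$$
So $h^l$ converges to some $\bar h$, and (11) holds.

In the limit, $\delta(\varphi^*)\bar h=v^*$ and $\bar h$ minimizes $\Phi_{u^*,\varphi^*}$. The gradient of this function at $\bar h$ is $S(v^*)$, so (2) holds. Finally, the equilibrium was arbitrary and $z^l$ has only one limit. Hence $v^*$ is unique. $\square$

For fixed frequencies the proof gives $\tau_0=\sigma\lambda r/(48L^2)$. Case (iii) covers, for example, $f_a(v)=\varphi_a^0\exp(-\varepsilon\psi_a(v))$ on $Z=[0,\bar g]^A$, for almost every $\varphi^0$, every Lipschitz $\psi$ and all sufficiently small $\varepsilon$.

### 3.3 Algorithmic development

The constant $\eta$ is rarely known, but $\tau$ can be found during the run. Define the residual
$$R_l=\|h^{l+1}-h^l\|+\|v^l-z^l\|+\|q(v^l)-u^l\|.$$
Start with $\tau=1$. After iteration $l$, halve $\tau$ if $R_l>\tau^{-1}(1-\tau/4)^{j/2}$, where $j$ counts the earlier iterations made with the current $\tau$.

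**Proposition 3.3.1** *Under the assumptions of Theorem 3.2.1, this rule halves $\tau$ finitely often, and $(h^l,z^l)$ converges geometrically to an equilibrium.*

*Proof.* Estimate (18) holds from any starting point. Once $\tau\le\tau_0$, it gives $R_l\le(1+L)C'\tau^{-1/2}\theta^j$. The test therefore never triggers when $\tau$ is small enough.

After the last halving $R_l$ decays geometrically, so $(h^l,u^l,z^l)$ converges geometrically. Its limit satisfies $\bar z=\delta(f(\bar z))\bar h$ and $\bar u=q(\bar z)$. Also $\sigma E_l(h^l)\le\Phi_l(h^l)-\Phi_l(h^{l+1})\to0$. Thus $\bar h$ minimizes $\Phi_{\bar u,f(\bar z)}$, which gives (2). $\square$

## 4 Structural Analysis of the Dependence on Frequencies

In this section $C$ denotes constants independent of $h\in\Omega$, $u\in U$ and $\varphi\in\mathcal F$. Since $e=E_{u,\varphi}(h)$ is bounded, $e\le C\sqrt e$.

### 4.1 Fixed or regular frequencies

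For a single $\varphi$, estimate (6) is a familiar consequence of Hoffman's bound (see Beck and Shtern, 2017). We need it uniformly in $\varphi$.

**Proposition 4.1.1** *If $\mathcal F$ is a single point, or consists of regular vectors, then (6) and (7) hold for some $\eta$ and $\Gamma$.*

*Proof.* The linearly independent column sets of $\mathbf M(\varphi)$ are the same for all regular $\varphi$. Hence the constant $H(\mathbf M(\varphi))$ of Proposition A.1 is continuous on the regular set. In both cases it is bounded on $\mathcal F$.

Let $\hat h$ be a minimizer. By (5), both $\|\delta(h-\hat h)\|$ and $|W^t(h-\hat h)|$ are at most $C\sqrt e$. Proposition A.1 gives $\bar h\ge0$ with $\mathbf M\bar h=\mathbf M\hat h$ and $\|h-\bar h\|_1\le C\sqrt e$. This $\bar h$ lies in $\Omega$ and is a minimizer, which proves (6).

Now let $h$ minimize $\Phi_{u,\varphi}$, and put $\Delta=\|\log\varphi-\log\varphi'\|$. By (9) and (5), $\|\delta(\varphi')h-Y(u,\varphi')\|\le C\Delta$. By smoothness, $\|\delta(\varphi')h-\delta(\varphi)h\|\le C\Delta$. These two bounds give (7). $\square$

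### 4.2 A single destination

Assume now that there is one destination, reachable from every node. No regularity is required.

For arc costs $c\ge0$ and frequencies $\varphi$, let $p_j$ be the least hyperpath cost from node $j$, with $p_j=0$ at the destination. For $a=(j,j')$ put $\pi_a=(p_j-p_{j'}-c_a)_+$. We use the dual feasibility of these labels, due to Spiess and Florian (1989):
$$\pi_a=0\ \text{ on arcs of infinite frequency},\qquad\sum_{a\text{ wait arc leaving }j}\varphi_a\pi_a\le1\ \text{ for every }j. \tag{19}$$
In particular $0\le\pi_a\le w$.

Call $(v,\omega)\ge0$ *feasible for $\varphi$* if $v$ carries given node supplies $\gamma_j\ge0$ to the destination, and $\omega_j\ge v_a/\varphi_a$ for every wait arc $a$ leaving $j$. A hyperpath flow $h$ gives the feasible pair $(\delta h,\omega(h))$, where $\omega_j(h)=\sum_k\omega_{jk}h_k$.

**Proposition 4.2.1** *Let $p,\pi$ correspond to $(c,\varphi)$, let $(v,\omega)$ be feasible for $\varphi'$, and put $\varepsilon_a=\log(\varphi_a'/\varphi_a)$ on the wait arcs. Then*
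$$c^tv+\sum_j\omega_j\ \ge\ \sum_j\gamma_jp_j-\sum_a\varepsilon_a\pi_av_a. \tag{20}$$

*Proof.* Flow conservation gives $c^tv\ge\sum_j\gamma_jp_j-\sum_a\pi_av_a$. By (19), summing over the wait arcs leaving $j$,
$$\omega_j\ge\sum_a\varphi_a\pi_a\frac{v_a}{\varphi_a'}=\sum_a\exp(-\varepsilon_a)\pi_av_a\ge\sum_a(1-\varepsilon_a)\pi_av_a.$$
Add these inequalities. $\square$

**Proposition 4.2.2** *Estimate (7) holds with $\Gamma=w/r+5n\bar g$.*

*Proof.* Let $y=Y(u,\varphi)$ and $c=u+ry\ge0$, with labels $p,\pi$. Define $y',c',p',\pi'$ likewise for $\varphi'$. Put $X=\|y-y'\|$ and $\Delta=\|\varepsilon\|$.

Apply (20) to a unit flow on a shortest hyperpath from $j$ under $(c',\varphi')$. Its arc flow has norm at most $\sqrt n$, so $p_j'\ge p_j-\sqrt n(rX+w\Delta)$. By symmetry, $|p_j-p'_j|\le\sqrt n(rX+w\Delta)$. Consequently
$$|\pi_a-\pi_a'|\le\sqrt n\,(3rX+2w\Delta).$$

A minimizer of $\Phi_{u,\varphi}$ uses only shortest hyperpaths under $(c,\varphi)$, so its total cost is $\sum_j\gamma_jp_j$. The same holds for the primed data. Apply (20) to each minimizer with the labels of the other, and add. The waiting terms cancel, leaving
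$$rX^2\le\sum_a\varepsilon_a(\pi_ay_a'-\pi_a'y_a)=\sum_a\varepsilon_a\big[\pi_a(y_a'-y_a)-y_a(\pi_a'-\pi_a)\big].$$
Since $\|y\|\le\sqrt n\,\bar g$, the Cauchy–Schwarz inequality gives
$$X\big[X-(w/r+3n\bar g)\Delta\big]\le2n\bar g\,(w/r)\,\Delta^2 .$$
This is impossible if $X>(w/r+5n\bar g)\Delta$. $\square$

The next proof uses a flow-removal argument of the type found in Garber and Meshi (2016).

**Proposition 4.2.3** *Estimate (6) holds for some $\eta$.*

*Proof.* Let $\hat h$ be a minimizer, $y=\delta\hat h$ and $v=\delta h$. Let $\underline\omega_j(v)$ be the largest $v_a/\varphi_a$ over the wait arcs leaving $j$, or zero if there are none.

The pair $(v,\underline\omega(v))$ is feasible. Thus (20), with $c=u+ry$ and $\varphi'=\varphi$, and (5) give
$$e\ge\sum_j[\omega_j(h)-\underline\omega_j(v)].$$
Each term is nonnegative. Taking $h=\hat h$ shows that $\omega(\hat h)=\underline\omega(y)$. Hence
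$$|\omega_j(h)-\omega_j(\hat h)|\le e+w\|v-y\|\le C\sqrt e.$$

For each hyperpath $k$, let $x^k\ge0$ list the numbers $\delta_{ak}$ for all arcs, and the slacks $\omega_{jk}-\delta_{ak}/\varphi_a$ for all wait arcs $a=(j,j')$. Such a slack is zero if $k$ uses $a$, and is $\omega_{jk}$ otherwise. The zero pattern of $x^k$ therefore does not depend on $\varphi$, and all positive entries exceed some $\mu>0$ throughout $\mathcal F$.

Put $x=\sum_kh_kx^k$ and $\hat x=\sum_k\hat h_kx^k$. We have shown that $\|x-\hat x\|_1\le C\sqrt e$. Define $h^-_k=0$ if $h_k=0$, and otherwise
$$h_k^-=h_k\min\Big\{1,\ \min_{\nu:\,x_\nu^k>0}\hat x_\nu/x_\nu\Big\}.$$
Then $\sum_kh_k^-x^k\le\hat x$. Since $\sum_{k:\,x^k_\nu>0}h_k\le x_\nu/\mu$,
$$\|h-h^-\|_1\le\frac1\mu\sum_\nu(x_\nu-\hat x_\nu)_+\le C\sqrt e.$$

The pair $(\tilde v,\tilde\omega)=(y-\delta h^-,\ \omega(\hat h)-\omega(h^-))$ has nonnegative flows and slacks. It is thus feasible for the demand not carried by $h^-$. We claim that some $h^+\ge0$ carries this demand with
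$$\delta h^+\le\tilde v,\qquad W^th^+\le\sum_j\tilde\omega_j .$$
Otherwise, strict separation gives $(c,c_0)\ge0$ with
$$c^t\tilde v+c_0\sum_j\tilde\omega_j<\min_{h^+}\,(c^t\delta h^++c_0W^th^+).$$
The minimum is over a compact set, so we may perturb and rescale to get $c_0=1$. This contradicts (20) with $\varphi'=\varphi$.

Because $u\ge0$, the flow $\bar h=h^-+h^+\in\Omega$ satisfies $\Phi_{u,\varphi}(\bar h)\le\Phi_{u,\varphi}(\hat h)$. It is therefore a minimizer, and $\|h-\bar h\|_1\le2\|h-h^-\|_1\le C\sqrt e$. $\square$

## 5 Examples

### 5.1 Failure of the unmodified LJM

**Proposition 5.1.1** *There is a fixed-frequency instance with positive, strongly monotone, polynomial costs on which the LJM, started from any all-or-nothing flow, stays away from the equilibrium for every sequence of positive steps.*

*Proof.* Take two pairs of demand 2. The first has parallel arcs 1, 2 and the second has parallel arcs 3, 4, all of infinite frequency. With $x=v_1-1$ and $y=v_3-1$, let
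$$s_1=110+\tfrac52x+100y+x^2y,\qquad s_2=110+\tfrac12(v_2-1),$$
$$s_3=110+\tfrac52y-100x-xy^2,\qquad s_4=110+\tfrac12(v_4-1).$$
On $[0,2]^4$ the costs are positive, and the symmetric part of $\nabla s$ has eigenvalues at least $\frac12$. The equilibrium is $x=y=0$.

Put $t=xy$ and $\nu=x^2+y^2$. An LJM step clips $(x,y)+\alpha d$ to the square $[-1,1]^2$, where
$$d=-\Big(\frac{(3+t)x+100y}{3+2t},\ \frac{(3-t)y-100x}{3-2t}\Big).$$
Let $V=\nu+\frac13t(x^2-y^2)$. Its Hessian has eigenvalues $2\pm\nu$, so $V$ is convex on the square. There we also have
$$|t(x^2-y^2)|\le\nu^2/4,\qquad\tfrac56\nu\le V\le\tfrac76\nu,\qquad\|\nabla V\|\le\tfrac83\sqrt\nu,\qquad0<(3\pm t)(3\mp2t)\le\tfrac{81}8.$$
Expanding and using these bounds,
$$(9-4t^2)\,\nabla V\cdot d\ \ge\ 100\big[\nu^2+\tfrac23t(x^4-y^4)\big]-27\nu\ \ge\ \tfrac{200}3\nu^2-27\nu.$$

If $V\ge\frac12$, then $\nu\ge\frac37$ and the right side is positive. By convexity, an unclipped step then does not decrease $V$. A clipped step ends on the boundary, where $V\ge\frac56$. Thus the set $\{V\ge\frac12\}$, which contains the four corners, is invariant. $\square$

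This does not contradict Theorem 3.2.1 of Wu, Florian and Marcotte. It shows that the global convergence announced in their abstract needs a hypothesis beyond strong monotonicity. Case (i) of our theorem applies to this instance.

### 5.2 The order of the bound (10)

**Proposition 5.2.1** *For arbitrarily large $L$ there is a single-destination instance with $\lambda=r=n=\bar g=1$, $w\le2$ and $\beta\le36/L$ that has two equilibrium arc flows. Each frequency is a nonincreasing function of the flow on its own arc.*

For such data, (10) guarantees uniqueness and convergence when $\beta\le1/(42L)$. Its order in $\lambda/L$ is therefore exact.

*Proof.* Join the origin to the destination by a walk arc 0 and wait arcs 1, 2. Let $Z=[0,1]^3$ and $\Lambda\ge24$. Put
$$t=\frac1{4\Lambda},\qquad\zeta=\frac{2t}\Lambda,\qquad c_0=1+\tfrac12\big[t-\zeta+(1-t)\zeta^2\big]>1,$$
$$s_0=2\Lambda+c_0+v_0-\Lambda(v_1-v_2),\qquad s_1=2\Lambda+v_1+\Lambda v_0,\qquad s_2=2\Lambda+v_2-\Lambda v_0.$$
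Then $\lambda=1$, $L=\sqrt{1+2\Lambda^2}\le\frac32\Lambda$, and $r=1$ satisfies (3). Consider the flows
$$v=(0,\tfrac12,\tfrac12),\qquad v'=\big(t,\ \tfrac12(1-t)(1+\zeta),\ \tfrac12(1-t)(1-\zeta)\big).$$
Let $f_2=1$ and $f_1=\exp(\beta(\frac12-v_1))$, with $\beta$ chosen so that $f_1=(1+\zeta)/(1-\zeta)$ at $v'$. Since $\frac12-v_1'\ge t/4$ and $\log\frac{1+\zeta}{1-\zeta}\le3\zeta$, we get $\beta\le24/\Lambda\le\min\{1,36/L\}$. Hence $w\le2$.

At $v$, the strategy $\{1,2\}$ costs $2\Lambda+1$, which is less than walking or using a single line.

At $v'$, it costs $2\Lambda+\frac12(1-t)(1+\zeta^2)+\Lambda t\zeta+\frac12(1-\zeta)$, which equals $s_0(v')$. Neither single line is better, because $s_1-s_2=(1-t)\zeta+\frac12$ lies in $[0,1/f_2]$.

In both cases the riders split in proportion to the frequencies. So both flows are equilibria. $\square$

### 5.3 Exceptional frequencies

**Proposition 5.3.1** *There are a two-destination network with $s_a=1+v_a$ and a frequency vector $\varphi^0$ with the following property. For arbitrarily small $\beta$, some $f$ satisfying (A2), with values arbitrarily close to $\varphi^0$, has two equilibrium arc flows.*

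*Proof.* Walk arcs lead from one origin to two stops. From each stop, three wait arcs lead to nodes 1, 2, 3. There are also walk arcs $(1,2),(2,1),(3,1),(3,2)$. Nodes 1 and 2 each attract one unit of demand. Let $Z=[0,2]^A$, and let all entries of $\varphi^0$ equal $\frac16$.

For small $\varepsilon>0$, put $D=(\varepsilon+2\varepsilon^2,\ \varepsilon-2\varepsilon^2,\ -2\varepsilon)$. Give the first stop the frequencies $F(\frac13+D_j)$, with $F$ near $\frac12$, and leave the second unchanged. Send the passengers for node 1 through the first stop and those for node 2 through the second, accepting all three lines. The least remaining costs from nodes 1, 2, 3 to the two destinations are
$$T^1=(0,\ \tfrac43+D_2,\ \tfrac43+D_3),\qquad T^2=(\tfrac43,\ 0,\ \tfrac43).$$
At $\varepsilon=0$ and $F=\frac12$, accepting all lines is strictly optimal at either stop, since $\frac43<2+\frac89$. It remains so nearby.

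For destination $j$, the cost through the first stop minus the cost through the second is
$$1/F-2+\|D\|^2+D^tT^j.$$
Choose $F=\frac12+O(\varepsilon)$ to make this zero for $j=1$. For $j=2$ it then equals
$$D^t(T^2-T^1)=\tfrac{16}3\varepsilon^2-D_2^2-D_3^2>0.$$
The flow is thus an equilibrium for this fixed frequency vector $\varphi$.

Exchanging nodes 1 and 2 gives an equilibrium for a vector $\varphi'$ with $\|\log\varphi-\log\varphi'\|=O(\varepsilon^2)$. The two flows on arc $(3,1)$ are $\frac13-2\varepsilon$ and $\frac13$. Let $\log f$ interpolate linearly from $\log\varphi$ to $\log\varphi'$ as the flow on that arc crosses this interval, and be constant on either side. Then $\beta=O(\varepsilon)$, and both flows satisfy (2). $\square$

## 6 Conclusions

For fixed frequencies, averaging makes the linearized Jacobi method globally and linearly convergent under (A1) alone, with freely varying bounded scaling and free dropping of unused hyperpaths. The same algorithm handles weakly flow-dependent frequencies, for one destination or for regular frequency vectors. It never has to solve the nonlinear loading equation in (2).

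The results have limits. The guaranteed rate depends on the constant $\eta$, which can be very large, and $\beta_0$ can be very small. Frequencies that vanish at capacity are not covered. Section 5 shows that a theory for strong dependence must allow several equilibria or assume more structure. The method has not been tested numerically.

## Appendix A

We use the following form of the bound of Hoffman (1952). For a nonzero matrix $\mathbf M$, let $H(\mathbf M)$ be the maximum of $\|d\|_1/\|\mathbf Md\|$ over the nonzero $d$ supported on linearly independent columns.

**Proposition A.1** *For $h,\hat h\ge0$ there is $\bar h\ge0$ with $\mathbf M\bar h=\mathbf M\hat h$ and $\|h-\bar h\|_1\le H(\mathbf M)\,\|\mathbf M(h-\hat h)\|$.*

*Proof.* Let $d=\hat h-h$. Consider the vectors $d'$ with $\mathbf Md'=\mathbf Md$ such that each $d'_k$ is zero or has the sign of $d_k$. They form a pointed polyhedron whose vertices are supported on independent columns.

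Write $d=\bar d+d^0$, with $\bar d$ a convex combination of vertices and $d^0$ a recession direction. Then $\|\bar d\|_1\le H(\mathbf M)\|\mathbf Md\|$. Each $\bar d_k$ lies between $0$ and $d_k$, so $\bar h=h+\bar d$ is nonnegative. $\square$

## References

[1] Alshahrani, M., "A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems", arXiv:2606.22869 (2026).

[2] Beck, A. and Shtern, S., "Linearly convergent away-step conditional gradient for non-strongly convex functions", *Mathematical Programming* 164, 1-27 (2017).

[3] Bertsekas, D.P. and Gafni, E.M., "Projection methods for variational inequalities with application to the traffic assignment problem", *Mathematical Programming Study* 17, 139-159 (1982).

[4] Cantarella, G.E. and Cascetta, E., "Dynamic processes and equilibrium in transportation networks: towards a unifying theory", *Transportation Science* 29, 305-329 (1995).

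[5] Cepeda, M., Cominetti, R. and Florian, M., "A frequency-based assignment model for congested transit networks with strict capacity constraints: characterization and computation of equilibria", *Transportation Research B* 40, 437-459 (2006).

[6] Combettes, P.L. and Vũ, B.C., "Variable metric forward-backward splitting with applications to monotone inclusions in duality", *Optimization* 63, 1289-1318 (2014).

[7] Cominetti, R. and Correa, J., "Common-lines and passenger assignment in congested transit networks", *Transportation Science* 35, 250-267 (2001).

[8] Garber, D. and Hazan, E., "A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization", *SIAM Journal on Optimization* 26, 1493-1528 (2016).

[9] Garber, D. and Meshi, O., "Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes", *Advances in Neural Information Processing Systems* 29 (2016).

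[10] Harks, T., "Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes", arXiv:2610.17127 (2026).

[11] Hoffman, A.J., "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49, 263-265 (1952).

[12] Hough, M., "Convergence of the Frank-Wolfe algorithm for monotone variational inequalities", arXiv:2603.12104 (2026).

[13] Lawphongpanich, S. and Hearn, D.W., "Simplicial decomposition of the asymmetric traffic assignment problem", *Transportation Research B* 18, 123-133 (1984).

[14] Mertikopoulos, P. and Sandholm, W.H., "Learning in games via reinforcement and regularization", *Mathematics of Operations Research* 41, 1297-1324 (2016).

[15] Nesterov, Yu. and Scrimali, L., "Solving strongly monotone variational and quasi-variational inequalities", *Discrete and Continuous Dynamical Systems* 31, 1383-1396 (2011).

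[16] Rahimi Baghbadorani, R., Mohajerin Esfahani, P. and Grammatico, S., "A Frank-Wolfe algorithm for strongly monotone variational inequalities", arXiv:2510.03842 (2025).

[17] Robinson, S.M., "Normal maps induced by linear transformations", *Mathematics of Operations Research* 17, 691-714 (1992).

[18] Spiess, H. and Florian, M., "Optimal strategies: a new assignment model for transit networks", *Transportation Research B* 23, 83-102 (1989).

[19] Wu, J.H., Florian, M. and Marcotte, P., "Transit equilibrium assignment: a model and solution algorithm", Publication 721, CRT, Université de Montréal (1991). Journal version: *Transportation Science* 28, 193-203 (1994).
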